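\documentclass{article}

\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\half}{\frac{1}{2}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Id}{\mathbb{I}}
\DeclareMathOperator{\grad}{grad}

\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}

\title{Implicit Riemannian Concave Potentials without Morse Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Evaluating an implicit Riemannian concave potential map requires the global minimum of $y\mapsto\half d(x,y)^2+\psi(y)$ on a compact manifold. Rezende and Racani\`ere used Morse theory to show that gradient descent from $y=x$ reaches this minimum when the gradient and Hessian of $\psi$ are small. We give an elementary proof with the same constants. It works in a ball centred at a minimiser, where a single differential inequality shows that the descent stays in the ball, that it converges, and that the minimiser is unique. The proof yields an exponential rate and uses only a lower bound on the Hessian. We also cover finite step sizes and relax the criterion on spheres.
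\end{abstract}

\section{Introduction}

This note concerns an optimisation problem inside a family of normalising flows on a compact Riemannian manifold $\M$. Optimal transport maps for the squared distance have the form $x\mapsto\exp_x(-\grad\psi^c(x))$ \cite{McC01}, where
\begin{align}
\psi^c(x)=\min_{y\in\M}h(x,y),\qquad h(x,y)=\half d(x,y)^2+\psi(y). \label{eq.potential}
\end{align}
Building on \cite{CAL21}, Rezende and Racani\`ere \cite{RR21} let $\psi$ be a neural network and solve \eqref{eq.potential} numerically. They call the resulting flows {\it Implicit Riemannian Concave Potential Maps}, IRCPMs.

What such a model computes is the value $\varphi(x)$ that gradient descent on $h(x,\cdot)$ reaches from $y=x$. In general this can exceed $\psi^c(x)$. The main theoretical result of \cite{RR21}, their Lemma~4, rules this out for potentials with small derivatives. It provides $\lambda,\eta>0$ such that the bounds $\|\grad\psi\|<\lambda/2$ and $\|H_\psi\|<\eta$ on the gradient and Hessian force, for every $x$, the global minimum to lie within distance $\lambda$ of $x$ and the descent to converge to it. Thus $\varphi=\psi^c$.

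Our proof rests on the following observation. Any global minimiser $p$ is in fact within $\lambda/2$ of $x$. The ball of radius $\lambda/2$ {\it around $p$} therefore contains the starting point and fits inside the region where $h(x,\cdot)$ has positive Hessian. The function increases along each radius of this ball, so descent can only move closer to $p$. The note contains:
\begin{enumerate}
\item A self-contained proof of \cite[Lemma~4]{RR21}, valid for all the constants allowed by the original argument, Section~\ref{sec.main};
\item Two complements obtained from the same inequality, on finite steps, Section~\ref{sec.steps}, and on other initial points, Section~\ref{sec.basin};
\item The criterion of \cite{RR21} on $S^n$, and a version allowing gradients twice as large, Section~\ref{sec.sphere}.
\end{enumerate}
The proof of the main result is complete at the end of Section~\ref{sec.main}.

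\section{Related Work}

{\bf The original proof} \cite[Section~4.1]{RR21} confines the minimum to the ball of radius $\lambda$ around $x$ and makes the Hessian of $h(x,\cdot)$ positive there. It then isolates the critical points with the Morse lemma, observes that the descent field points inwards on the boundary, decomposes the ball into stable manifolds, and concludes from their openness and from connectedness. We know of no other published proof of the result. We keep its way of choosing $\lambda$ and $\eta$, and need none of these later steps.

{\bf Criteria for c-concavity} due to Villani \cite[Theorem~13.5]{Vil09} and Glaudo \cite{Gla18} also combine localisation with positivity of the Hessian. Glaudo uses a lower bound on the convexity radius to show that a given critical point is a global minimiser. These results do not treat descent. Localisation within twice the Lipschitz constant of $\psi$, as in \cite[Lemma~3]{RR21}, already appears in \cite{AF14}. Our Lemma~\ref{lem.local} is the sharper first-order bound familiar from proximal maps. Implicit potentials have recently been studied in \cite{MCMB26} with a focus on approximation rates.

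{\bf Geodesically convex optimisation} supplies our main tool. The squared distance to a minimiser is a classical Lyapunov function, both for gradient flows \cite{AGS08}, \cite[Appendix~C.2]{Wib18} and for their discretisations \cite{ZS16}. Closest to our argument are Mart\'inez-Rubio, Roux and Pokutta \cite{MRP24}, who confine the iterates for a geodesically convex function to a ball around an optimiser, and Alimisis \cite{Ali24}, who works with convexity relative to the minimiser alone. These ideas are not ours. Our contribution is to notice that, with the sharper localisation, they reduce the result of \cite{RR21} to one-variable calculus. The more usual route shows separately that the descent is trapped, that the critical point is unique, and that limit points are critical; see \cite{ATV13} for the centre of mass. Here one inequality replaces these three arguments, and no convexity radius or comparison theorem is needed.

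\section{The squared distance and its gradient flow}

\subsection{Notation}

Throughout, $\M$ is a smooth, compact, connected Riemannian manifold without boundary, and $\psi$ is $C^2$. We write $B_x(r)$ for the open ball and $c_x(y)=\half d(x,y)^2$. The Hessian $H_u$ of a function $u$ satisfies $(u\circ\gamma)''=\langle H_u\gamma',\gamma'\rangle$ along any geodesic $\gamma$. A {\it segment} from $x$ to $y$ is a shortest geodesic $\gamma:[0,1]\to\M$ between them, so that $\|\gamma'\|=d(x,y)$ and $d(x,\gamma(s))=s\,d(x,y)$.

We use the following textbook facts \cite[Chapters~6 and~10]{Lee18}. Any two points are joined by a segment. The injectivity radius $\iota$ of $\M$ is positive. On the set $d(x,y)<\iota$, the function $c_x(y)$ is smooth in $(x,y)$, and Gauss's lemma gives
\begin{align}
\grad c_x(y)=\gamma'(1),\qquad\text{where $\gamma$ is the segment from $x$ to $y$.} \label{eq.gauss}
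\end{align}

Once $x$ is fixed we write $h=c_x+\psi$. As in the proof in \cite{RR21}, gradient descent means following the integral curve
\begin{align}
\dot y(t)=-\grad h(y(t)),\qquad y(0)=x, \label{eq.flow}
\end{align}
and $\varphi(x)=\lim_{t\to\infty}h(y(t))$. The vector field is $C^1$ on $B_x(\iota)$, so the solution there is unique.

\subsection{Choosing \texorpdfstring{$\lambda$ and $\eta$}{lambda and eta}}\label{sec.constants}

Call a pair $\lambda\in(0,\iota]$, $\eta\in(0,1)$ {\it admissible} if
\begin{align}
H_{c_x}(y)\succeq\eta\,\Id\qquad\text{whenever } d(x,y)<\lambda. \label{eq.admissible}
\end{align}
For any $\eta\in(0,1)$, every sufficiently small $\lambda$ gives an admissible pair. Indeed, $c_x(\exp_x sv)=\half s^2\|v\|^2$ for small $s$, so $H_{c_x}(x)=\Id$, and \eqref{eq.admissible} follows by continuity and compactness. The proof in \cite{RR21} imposes $\|H_{c_x}(y)-\Id\|<1-\eta$, which implies \eqref{eq.admissible}.

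\section{Solving the infimum problem}

\subsection{Centring the ball at a minimiser}\label{sec.main}

Global minimisers of $h$ exist by compactness. We begin by locating them.

\begin{lem}\label{lem.local}
Every global minimiser $p$ of $h$ satisfies $d(x,p)\le\|\grad\psi(p)\|$.
\end{lem}
\begin{proof}
Let $\sigma$ be a segment from $x$ to $p$, and $\ell=d(x,p)$. The function $h(\sigma(s))=\half s^2\ell^2+\psi(\sigma(s))$ on $[0,1]$ is smallest at $s=1$, so its left derivative there is at most zero. Hence $\ell^2\le-\langle\grad\psi(p),\sigma'(1)\rangle\le\ell\,\|\grad\psi(p)\|$.
\end{proof}

We can now prove the main result. Since admissible pairs exist, and $\|H_\psi\|<\eta$ implies $H_\psi\succ-\eta\,\Id$, it contains \cite[Lemma~4]{RR21}.

\begin{thm}\label{thm.main}
Let $(\lambda,\eta)$ be admissible, and suppose that $\|\grad\psi\|<\lambda/2$ and $H_\psi\succ-\eta\,\Id$ on $\M$. By compactness, choose $m>0$ with $H_\psi\succeq(m-\eta)\Id$ on $\M$. Then, for every $x$, the function $h$ has a unique global minimiser $p$, and $p\in B_x(\lambda/2)$. The descent \eqref{eq.flow} exists for all $t\ge0$, stays in $B_x(\lambda)$, and satisfies
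\begin{align}
d(p,y(t))\le e^{-mt}\,d(p,x). \label{eq.rate}
\end{align}
In particular, $\varphi=\psi^c$.
\end{thm}
\begin{proof}
Let $p$ be any global minimiser and $U=B_p(\lambda/2)$. By Lemma~\ref{lem.local} and the triangle inequality,
\[
x\in U\subset B_x(\lambda).
\]
So $h$ is $C^2$ on $U$, with $H_h=H_{c_x}+H_\psi\succeq m\Id$ and $\grad h(p)=0$.

For $y\in U$, the segment $\gamma$ from the centre $p$ to $y$ lies in $U$. Thus $(h\circ\gamma)'(0)=0$ and $(h\circ\gamma)''\ge m\,d(p,y)^2$. With \eqref{eq.gauss}, this gives
\begin{align}
\langle\grad h(y),\grad c_p(y)\rangle=(h\circ\gamma)'(1)\ge m\,d(p,y)^2=2m\,c_p(y). \label{eq.key}
\end{align}
Hence $\frac{d}{dt}c_p(y(t))\le-2m\,c_p(y(t))$, and \eqref{eq.rate} holds for as long as the descent is in $U$. But \eqref{eq.rate} keeps it in the closed ball of radius $d(p,x)$ around $p$, a compact subset of $U$. The descent therefore exists in $U$ for all time and converges to $p$. Since $p$ was an arbitrary global minimiser and a curve has at most one limit, $p$ is unique.
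\end{proof}

For later use, note that \eqref{eq.key} holds at any point $y$ such that $d(p,y)<\iota$ and the segment from $p$ to $y$ lies in an open set where $h$ is $C^2$ and $H_h\succeq m\Id$. Its derivation used nothing else about $y$.

\subsection{Taking finite steps}\label{sec.steps}

An implementation replaces \eqref{eq.flow} by the iteration
\[
y_{k+1}=\exp_{y_k}(-\tau\grad h(y_k)),\qquad y_0=x.
\]
Inequality \eqref{eq.key} also settles this reading of gradient descent. We now use the two-sided Hessian bounds assumed in \cite{RR21}. The one on the squared distance holds for small $\lambda$, by the argument of Section~\ref{sec.constants}.

\begin{cor}
In Theorem~\ref{thm.main}, suppose also that $\|H_\psi\|<\eta$ on $\M$, and that $\|H_{c_z}(y)-\Id\|\le1-\eta$ whenever $d(z,y)<\lambda$. If $0<\tau\le m/8$, then $d(p,y_k)^2\le(1-\tau m)^k\,d(p,x)^2$ for all $k$.
\end{cor}
\begin{proof}
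On $U$ we have $m\Id\preceq H_h\preceq2\Id$, so $\tau\le1/4$. Suppose $y_k\in U$, and set $r=d(p,y_k)$ and $v=\grad h(y_k)$. Integrating the covariant derivative of $\grad h$ along the segment from $p$ to $y_k$ gives $\|v\|\le2r$. The geodesic $s\mapsto\exp_{y_k}(-s\tau v)$, $s\in[0,1]$, thus has length at most $r/2$. It stays in $B_p(\lambda)$, where $H_{c_p}\preceq2\Id$. By Taylor's formula and \eqref{eq.key},
\[
d(p,y_{k+1})^2\le r^2-2\tau\langle v,\grad c_p(y_k)\rangle+2\tau^2\|v\|^2
\le(1-2\tau m+8\tau^2)\,r^2\le(1-\tau m)\,r^2.
\]
In particular $y_{k+1}\in U$, and we conclude by induction.
\end{proof}

\subsection{Changing the initial point}\label{sec.basin}

The argument in \cite{RR21} gives slightly more than its statement: $p$ is the only critical point in the ball of radius $\lambda$ around $x$, and it attracts that whole ball. Both facts hold up to the injectivity radius.

\begin{cor}
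In Theorem~\ref{thm.main}, the integral curve of $-\grad h$ from any point of $B_x(\iota)$ converges to $p$. In particular, $h$ has no other critical point in $B_x(\iota)$.
\end{cor}
\begin{proof}
Let $L=\max\|\grad\psi\|$ and $a=\grad c_x(y)$, so that $\|a\|=d(x,y)$. Along an integral curve in $B_x(\iota)$,
\[
\tfrac{d}{dt}\,d(x,y)^2=-2\|a\|^2-2\langle a,\grad\psi\rangle\le-d(x,y)^2+L^2,
\]
and therefore
\begin{align}
d(x,y(t))^2\le e^{-t}\,d(x,y(0))^2+(1-e^{-t})\,L^2. \label{eq.trap}
\end{align}
Since $L<\iota$, the curve stays in a compact subset of $B_x(\iota)$ and exists for all time. Since $L<\lambda/2$, from some time onwards $y=y(t)$ lies in $B_x(\lambda/2)$. Then $d(p,y)<\lambda$, and each point $z$ of the segment from $p$ to $y$ satisfies
\[
2\,d(x,z)\le d(x,p)+d(p,y)+d(y,x)<2\lambda.
\]
This segment lies in $B_x(\lambda)$, so \eqref{eq.key} applies and $c_p(y(t))\to0$.
\end{proof}

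\subsection{The case of \texorpdfstring{$S^n$}{Sn}}\label{sec.sphere}

On the unit sphere $\iota=\pi$. At distance $r\in(0,\pi)$ from $x$, the Hessian $H_{c_x}$ has eigenvalue $1$ in the radial direction and $r\cot r$ in the orthogonal directions \cite{Pen17}. As $r\cot r$ decreases from $1$ to $0$ on $(0,\pi/2)$, the pair $(\lambda,\lambda\cot\lambda)$ is admissible for $0<\lambda<\pi/2$. Theorem~\ref{thm.main} then gives the criterion of \cite[Section~4.3]{RR21}. Since spherical caps smaller than a hemisphere are convex, the gradient bound can be doubled.

\begin{cor}\label{cor.sphere}
Let $\M=S^n$ and $0<\lambda<\pi/2$. Suppose that $\|\grad\psi\|<\lambda$ and $H_\psi\succ-(\lambda\cot\lambda)\Id$ everywhere. Then, for every $x$, the function $h$ has a unique global minimiser and the descent \eqref{eq.flow} converges to it exponentially.
\end{cor}
\begin{proof}
On the cap $B_x(\lambda)$ we have $H_h\succeq m\Id$ for some $m>0$. Any global minimiser $p$ lies in the cap by Lemma~\ref{lem.local}. The descent exists for all time and lies in the cap by \eqref{eq.trap}, whose proof used no Hessian bound. The cap is the intersection of $S^n$ with the convex cone $\{z\in\mathbb{R}^{n+1}:\langle z,x\rangle>\|z\|\cos\lambda\}$. The segment from $p$ to $y(t)$ has length less than $2\lambda<\pi$ and is the radial projection of the chord, so it stays in the cap. Thus \eqref{eq.key} holds along the descent, and \eqref{eq.rate} and uniqueness follow as before.
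\end{proof}

For their trained model on $S^2$, the authors of \cite[Section~5.2]{RR21} report the sampled bounds $\|\grad\psi\|<0.24$ and $\|H_\psi\|<0.84$, and compare the latter with $0.24\cot0.24\approx0.981$. Their criterion calls for $\lambda=0.48$ and the threshold $0.48\cot0.48\approx0.922$, which these values also meet. Corollary~\ref{cor.sphere} shows that the comparison they made is sufficient too.

\section{Discussion}

We proved that gradient descent evaluates the implicit potential of an IRCPM, under the hypotheses of \cite{RR21}, by differentiating along two segments. The segment from $x$ to a minimiser locates that minimiser, and the segment from the minimiser to the current point gives the contraction. The global topology of the flow plays no role, because a ball always contains its own radii.

In continuous time only the negative eigenvalues of $H_\psi$ are constrained. It is therefore enough to monitor the smallest eigenvalue during training, together with the gradient norm, whereas the operator norm may reject potentials for which descent is correct. Our conditions are sufficient ones, and we have not tried to optimise the step size in Section~\ref{sec.steps}.

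\end{document}
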